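# State and Wiring Complexity of Near-Ideal Quantization Codes on Graphs for Symmetric Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trellis codes and sparse-graph codes both approach the rate-distortion bound, but at very different costs, which raises the question of how much is dictated by the graph alone. In this paper, for symmetric source coding problems with a bounded distortion measure, at positive rate and under optimal encoding, the least loss of a code with a given graph and at most $S$ states per edge is bounded from both sides through a random flow problem. With one symbol per vertex and $S\to\infty$, this loss is proved to be $\exp(-\Theta(\ln^{4/3}S))$ on two-dimensional grids and $\exp(-\Theta(\ln^kS))$ on grids of dimension $k\ge3$, whereas it is $\Omega(1/\ln^2S)$ on graphs of bounded degree and treewidth. Among all factor graphs laid out in the plane with at most one symbol per lattice site, the least wire length per symbol that permits a loss of $\epsilon$ is $\Theta(\ln^{3/4}(1/\epsilon))$. The exponent $4/3$ also governs the shaping loss of periodic codebooks in mean-square error quantization, where lattices attain it. No efficient encoder is claimed.

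## I. Introduction

The last fraction of a decibel in quantization is expensive, and its price depends on the structure of the code. The rate-distortion bound can be approached with trellis codes [2], [3], [4], polar codes [5] and low-density generator-matrix (LDGM) codes [6], [7]. Wang, He and Jiang [1] argue that LDGM codes are the practical choice when the loss must be very small, in part because a trellis then needs an enormous number of states. The price is a factor graph with loops, on which belief propagation (BP) is inexact, and their synchronization conditions address this difficulty. Their comparison leads to a question that comes before the choice of an algorithm. Given a graph, and a limit on the number of values carried by each edge, how small can the loss of any code on it be?

Earlier work answers neighboring questions. Compound sparse-graph codes reach the rate-distortion bound with bounded degrees [8]. Lower bounds on the distortion of LDGM codes are known [9], but they use the generator structure and the degrees. For general realizations [10], cut-set arguments relate the graph to the dimension and minimum distance of the code, notably for cycle-free graphs [11], [12] and for codes that are local in the plane [13]. In channel coding, Grover [14] proved a lower bound of order $\sqrt{\ln(1/P_e)}$ on the bit-meters per bit of planar circuits with error probability $P_e$, and related energy bounds appear in [15]. These results do not determine how the gap to the Shannon limit depends on the graph.

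This paper studies that dependence for the symmetric problems of [1], assuming a bounded distortion measure, a positive rate and optimal encoding. The codes may be nonlinear. On grids with one symbol per site and at most $S$ states per edge, we prove that the least loss is

$$
\exp\big(-\Theta(\ln^{4/3}S)\big)\ \text{ in dimension }2,\qquad \exp\big(-\Theta(\ln^kS)\big)\ \text{ in dimension }k\ge3 .
$$

On graphs of bounded degree and treewidth, where exact marginals can be computed by dynamic programming, the loss is at least of order $1/\ln^2S$. The lower bounds for grids depend only on the total wire length, so they apply to every factor graph laid out with at most one symbol per site. In the plane, a loss of $\epsilon$ therefore costs wire length $\Theta(\ln^{3/4}(1/\epsilon))$ per symbol. The same law holds for codes that operate within $\epsilon$ of the capacity of the test channel with digit error rate $\epsilon$.

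The underlying mechanism is as follows. A near-ideal quantizer must imitate the test channel, whose information density fluctuates independently from symbol to symbol. A region of the graph can absorb its total fluctuation only if its boundary can carry that much information. This is the competition between volume and surface that Imry and Ma [16] identified in the random-field Ising model. The exponent $3/4$ comes from the matching theory of Shor [17] and Leighton and Shor [18], developed further by Talagrand [19] and by Ding and Wirth [20]. Our contribution is to reduce the coding problem to this competition in both directions.

Section II defines the loss and the realizations. Section III proves the two general bounds and applies them to graphs with small separators. Section IV treats grids and wire length, Section V extends the results to mean-square error (MSE) quantization, and Section VI lists what remains open. Auxiliary lemmas are proved in the Appendix.

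*Notational conventions:* Information is measured in nats, and $x_+=\max(x,0)$. Bold letters denote sequences. The $\chi_j$ are independent uniform signs in $\{\pm1\}$, and the $g_v$ are independent standard Gaussian variables. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the source coding problem, the test channel and the dimension $k$.

## II. Problem Formulation and Basic Bounds

### A. Symmetric Source Coding Problems

**Definition 1** ([1]). Let the source symbols $y_j$ be i.i.d. with density $p(y)$, let the reconstruction alphabet be a finite abelian group $\mathbb G$, and let $d(u,y)$ be the distortion measure. The problem is *symmetric* if $\mathbb G$ acts on the source alphabet by maps $\psi_u$ that preserve the source distribution and satisfy $d(u,y)=d(0,\psi_u(y))$.

A uniform source under Hamming distortion is one example. Another is $M$-ary MSE quantization, where $\mathbb G=\mathbb Z_M$, $y$ is uniform on $\mathbb R/M\mathbb Z$, and $d$ is the squared distance on this circle.

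Fix $t>0$ and define the information density

$$
\imath(u;y)=\ln\frac{|\mathbb G|\,e^{-td(u,y)}}{Q(y)},\qquad Q(y)=\sum_{u\in\mathbb G}e^{-td(u,y)} .
$$

Symmetry gives $\imath(u;y)=\imath(0;\psi_u(y))$, and hence

$$
\sum_{u}e^{\imath(u;y)}=|\mathbb G|,\qquad \mathrm E_{y\sim p}\,e^{\imath(u;y)}=1. \tag{1}
$$

The *test channel* is $p(y\mid u)=p(y)e^{\imath(u;y)}$. Under this channel the distribution of $\imath(u;y)$ does not depend on $u$, and $X$ denotes a variable with this distribution. The rate $R_0=\mathrm EX$ and the mean distortion $D_0$ of the test channel form a point of the rate-distortion curve [1].

Until Section V we assume that $d$ is bounded and $R_0>0$. Then $B=\sup|\imath|$ is finite. Moreover $X$ is not constant, since (1) would force the constant to be zero. With $X'$ an independent copy of $X$, we thus have

$$
\theta=\tfrac12\mathrm E|X-X'|>0 .
$$

A codebook $\mathcal U\subseteq\mathbb G^n$ has rate $R=\frac1n\ln|\mathcal U|$ and, under optimal encoding, mean distortion $D$ per symbol. Its *loss* is

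$$
\Delta=(R-R_0)_++t(D-D_0)_+ .
$$

The loss is at most a constant. Since minimizing the distortion is the same as maximizing the information density,

$$
\mathrm E\max_{\mathbf u\in\mathcal U}\sum_j\imath(u_j;y_j)=nR_0-nt(D-D_0)\ \ge\ \ln|\mathcal U|-n\Delta . \tag{2}
$$

### B. Realizations on Graphs

**Definition 2** (cf. [10]). A *realization* consists of a finite graph $\Gamma=(\mathcal V,\mathcal E)$ and the following data.

- Each of the $n$ coordinates is attached to a vertex.
- Each edge $e$ carries a state from a finite alphabet. The logarithm $w_e$ of the alphabet size is the *capacity* of $e$.
- Each vertex has an arbitrary constraint on its coordinates and its incident states.

A configuration is *valid* if it satisfies all the constraints. The codebook is the set of sequences $\mathbf u$ that occur in valid configurations, and is assumed to be nonempty.

For $A\subseteq\mathcal V$, let $\partial A$ be the set of edges with exactly one end in $A$, and let $w(\partial A)$ be their total capacity. Let $n_A$ be the number of coordinates attached to $A$, and let $x(A)$ be the sum of a vector $\mathbf x$ over these coordinates.

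**Example 1.** A trellis is a realization on a path. An LDGM code is a realization on its Tanner graph, with binary states, equality constraints at the information bits and parity constraints at the checks.

**Example 2.** A feed-forward circuit that computes $\mathbf u$ from the compressed message is a realization of its range. The state of a link is the fixed-length string sent over it.

**Definition 3.** A realization is *$k$-dimensional* if $\Gamma$ is a subgraph of the lattice $\mathbb Z^k$ and each site holds at most one coordinate. Its *wire length per symbol* is $\bar w=\frac1n\sum_ew_e$. We write $\Delta_k(S)$ for the infimum of the loss over realizations on boxes of $\mathbb Z^k$ with exactly one coordinate per site and at most $S$ states per edge.

Any realization becomes $k$-dimensional when its vertices are placed at lattice sites, with distinct coordinates at distinct sites, and its edges are routed along lattice paths. Wires may cross or share a route. The quantity $n\bar w$ is then the sum of capacity times length over all wires.

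### C. Loss and Equivocation

We will use a standard transportation inequality of the kind introduced by Marton [21].

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent. Suppose that replacing $x_j$ by $x_j'$ changes $F(\mathbf x)$ by at most $b(x_j)+b(x_j')$, where $b\ge0$ and $\mathrm Ee^{b(x_j)/B_1}\le2$. If a distribution $P$ has relative entropy at most $n\eta$ with respect to that of $\mathbf x$, then*

$$
|\mathrm E_PF-\mathrm EF|\le CB_1n(\sqrt\eta+\eta)
$$

*with an absolute constant $C$.*

*Proof:* See Appendix A. ∎

**Proposition 2.** *Let an index be uniform on a set of size $J$ that is mapped onto $\mathcal U$, and send the corresponding codeword through the test channel. Let $nh$ be the conditional entropy of the index given the output. Let $n\eta$ be the relative entropy of the output distribution with respect to the source. Then, with an absolute constant $C_0$,*

$$
\eta=h+R_0-\tfrac1n\ln J,\qquad \Delta\le h+C_0B(\sqrt\eta+\eta). \tag{3}
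$$

*Proof:* The mutual information between the index and the output equals both $\ln J-nh$ and $nR_0-n\eta$. This proves the identity, and shows that $R-R_0\le h$.

The function $\max_{\mathbf u\in\mathcal U}\sum_j\imath(u_j;y_j)$ has mean at least $nR_0$ under the output distribution. It changes by at most $2B$ when one $y_j$ changes. Lemma 1 and (2) now give $t(D-D_0)\le C_0B(\sqrt\eta+\eta)$. ∎

**Remark 1.** For a scrambled binary LDGM code, the identity in (3) is the area theorem of [1]. In the terms used there, $n\eta$ is the total information in the $\mathsf a$-steps of the true probabilistic quantizer, and $nh$ is the total entropy in its $\mathsf b$-steps.

## III. Bounds for Arbitrary Graphs

### A. The Converse

The local rate of a nonlinear code may vary with the codeword, and it need not be additive over regions. We eliminate it by comparing two source sequences that are quantized to the same codeword.

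**Proposition 3.** *For every realization with loss $\Delta$ and every probability distribution $\pi$ on the subsets of $\mathcal V$,*

$$
\mathrm E\ln\sum_A\pi(A)\,e^{\theta\chi(A)-w(\partial A)}\le Cn(\sqrt\Delta+\Delta). \tag{4}
$$

*Proof:* Let $\mathbf s$ be an assignment of states to $\partial A$ that occurs in some valid configuration. Let $\mathcal U_A(\mathbf s)$ be the set of restrictions, to the coordinates in $A$, of the valid configurations with these boundary states. Two such configurations can be spliced along $\partial A$, so

$$
|\mathcal U_A(\mathbf s)|\,|\mathcal U_{A^c}(\mathbf s)|\le|\mathcal U|. \tag{5}
$$

Extend $\imath$ additively to sequences, and define

$$
Z(\mathbf y)=\sum_A\pi(A)e^{-w(\partial A)}\sum_{\mathbf s}\frac1{|\mathcal U_A(\mathbf s)|}\sum_{\mathbf u_A\in\mathcal U_A(\mathbf s)}e^{\imath(\mathbf u_A;\mathbf y_A)} .
$$

Define $Z'$ in the same way, with $\mathcal U_{A^c}(\mathbf s)$ and $\mathbf y_{A^c}$ in the inner average. There are at most $e^{w(\partial A)}$ assignments $\mathbf s$. By (1), both $Z$ and $Z'$ therefore have mean at most $1$ under the source.

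Draw $\mathbf y$ from the source, and let $\mathbf u$ be its optimal codeword under a fixed tie-breaking rule. Draw $\mathbf y'$ independently from the conditional distribution of $\mathbf y$ given $\mathbf u$. Then $\mathbf y'$ also has the source distribution. Put

$$
\imath_j=\imath(u_j;y_j),\qquad \imath_j'=\imath(u_j;y'_j),\qquad x_j=\imath_j-\imath'_j,
$$

and let

$$
F(\mathbf x)=\ln\sum_A\pi(A)e^{x(A)/2-w(\partial A)} .
$$

Fix a valid configuration that extends $\mathbf u$, and use its states on every $\partial A$. Since $x(A)=\imath(A)+\imath'(A^c)-\imath'(\mathcal V)$, inequality (5) gives

$$
e^{x(A)/2}\le\left(\frac{e^{\imath(A)}}{|\mathcal U_A(\mathbf s)|}\right)^{1/2}\left(\frac{e^{\imath'(A^c)}}{|\mathcal U_{A^c}(\mathbf s)|}\right)^{1/2}\left(|\mathcal U|e^{-\imath'(\mathcal V)}\right)^{1/2}.
$$

By the Cauchy–Schwarz inequality,

$$
2F(\mathbf x)\le\ln Z(\mathbf y)+\ln Z'(\mathbf y')+\ln|\mathcal U|-\imath'(\mathcal V).
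$$

Jensen's inequality and (2) then give $\mathrm EF(\mathbf x)\le n\Delta/2$.

Now keep the distribution of $\mathbf u$, but draw $\mathbf y$ and $\mathbf y'$ independently from the test channel. The relative entropy of the first experiment with respect to the second is $2(H(\mathbf u)-\mathrm E\,\imath(\mathcal V))$, which is at most $2n\Delta$ by (2). In the second experiment the $x_j$ are i.i.d. copies of $X-X'$. By data processing and Lemma 1, the mean of $F$ in that experiment is at most $Cn(\sqrt\Delta+\Delta)$.

Finally, these symmetric variables can be written as $x_j=\chi_j|x_j|$, with the signs independent of the moduli. Since $F$ is convex, averaging over the moduli shows that the same mean is at least $\mathrm EF(2\theta\boldsymbol\chi)$. This is the left side of (4). ∎

### B. Random Local Constraints

For the direct part, give each vertex $v$ a private label with $J_v$ possible values. A local configuration at $v$ consists of this label, the coordinates at $v$ and the incident states. Choose the constraints independently at different vertices, so that at $v$

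- every local configuration is allowed with the same probability $\beta_v>0$;
- any two distinct local configurations are both allowed with probability at most $\beta_v^2$.

Hiding the labels gives a realization. Define

$$
\lambda(A)=n_A\ln|\mathbb G|+\sum_{v\in A}\ln(J_v\beta_v)+\sum_{e\subseteq A}w_e,\qquad
\Phi=\frac1n\mathrm E\ln\sum_Ae^{\lambda(A)-X(A)},
$$

where $X_1,\dots,X_n$ are i.i.d. copies of $X$.

**Proposition 4.** *If $\lambda(\mathcal V)\ge nR_0$, then some choice of the constraints has loss at most $\Phi+C_0B(\sqrt\Phi+\Phi)$.*

*Proof:* Draw a reference configuration $\mathbf c^*$ uniformly from all configurations. Draw the constraints conditioned on $\mathbf c^*$ being valid, and send its codeword $\mathbf u^*$ through the test channel.

Let $J$ be the number of valid configurations. The original distribution of the constraints has been reweighted in proportion to $J$, and given the constraints, $\mathbf c^*$ is uniform on the valid configurations. The original mean of $J$ is $e^{\lambda(\mathcal V)}$. By the convexity of $x\ln x$, the reweighted distribution satisfies $\mathrm E\ln J\ge nR_0$.

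Bayes' rule gives the mean of the conditional entropy in Proposition 2:

$$
n\,\mathrm Eh=\mathrm E\ln\sum_{\mathbf c\text{ valid}}e^{\imath(\mathbf u;\mathbf y)-\imath(\mathbf u^*;\mathbf y)} . \tag{6}
$$

Let $A(\mathbf c)$ be the set of vertices at which the local configurations of $\mathbf c$ and $\mathbf c^*$ differ. If $A(\mathbf c)=A$, then only the labels, coordinates and edges inside $A$ can differ. The conditional probability that such a $\mathbf c$ is valid is at most $\prod_{v\in A}\beta_v$.

Sum over these configurations, using the first identity in (1). Given $\mathbf c^*$ and $\mathbf y$, their contribution to the sum in (6) has mean at most $e^{\lambda(A)-X(A)}$, where $X_j=\imath(u_j^*;y_j)$. Jensen's inequality gives $\mathrm Eh\le\Phi$.

The identity in (3) now gives $\mathrm E\eta\le\Phi$. Averaging the inequality in (3) completes the proof. ∎

Classifying competitors by a cut is familiar from relay networks [22], and the resulting Ising sum also arises for random tensor networks [23].

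### C. A Random Flow Criterion

Define

$$
\Psi_\Gamma(w)=\frac1n\mathrm E\max_{A\subseteq\mathcal V}\big[\chi(A)-w|\partial A|\big].
$$

Regard each coordinate as a unit of supply or demand, according to its sign. By the max-flow min-cut theorem, $n\Psi_\Gamma(w)$ is the mean supply that cannot be delivered when every edge has capacity $w$.

**Theorem 5.** *Let $\Gamma$ be connected, with the coordinates attached in any given way. Let $\Delta^*$ be the least loss of a realization on $\Gamma$ with at most $S\ge2$ states per edge, and put $\tau=(1+|\mathcal E|S^{-1/4})/n$. Then*

$$
c\big(\Psi_\Gamma(C\ln S)-C\tau\big)_+^2\ \le\ \Delta^*\ \le\ C\big(\Psi_\Gamma(c\ln S)+\tau\big)^{1/2}.
$$

*Proof:* A set is determined by its boundary up to complementation, so $\ln\sum_AS^{-|\partial A|/4}\le n\tau$.

For the lower bound, take $\pi(A)$ proportional to $S^{-|\partial A|/4}$. The left side of (4) is then at least $n\theta\Psi_\Gamma(2\theta^{-1}\ln S)-n\tau$.

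For the upper bound, use $S$ states on each edge and no labels. Allow the local configurations independently, with

$$
\beta_v=(e^{R_0}/|\mathbb G|)^{n_{\{v\}}}\,S^{-\deg(v)/2}.
$$

Then $\lambda(A)=n_AR_0-\frac12|\partial A|\ln S$. The variables $R_0-X_j$ are centered and bounded by $2B$. Replacing them by $2B\chi_j$ can therefore only increase the mean of a convex function, which gives

$$
\Phi\le2B\,\Psi_\Gamma\!\left(\frac{\ln S}{8B}\right)+\tau .
$$

Now apply Proposition 4. In both parts the linear terms can be absorbed because the loss is bounded. ∎

### D. The Case of Small Separators

**Proposition 6.** *There is a constant $\xi_0>0$ with the following property. Let $m^{-1/2}\le\xi\le\xi_0$. Suppose that $\mathcal V$ can be partitioned into parts of at most $m$ coordinates, and that the edges between parts have total capacity at most $\theta\xi n/8$. Then*

$$
\Delta\ge c\,\xi^2e^{-C\xi^2m}.
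$$

*Proof:* Taking disjoint copies of the realization preserves both the loss and the hypothesis, so assume $n\ge m$. Merge parts until each has between $m$ and $3m$ coordinates.

Put $a_P=\theta\xi n_P/2$, and call a part $P$ good if $w(\partial P)\le a_P$. Since $\sum_Pw(\partial P)\le\theta\xi n/4$, the good parts hold at least $n/2$ coordinates. For $\xi_0\le1/2$, the standard lower bound on binomial tails gives

$$
\beta_P:=\Pr[\chi(P)\ge\xi n_P]\ge e^{-C\xi^2m}.
$$

Let $\pi$ include each good part independently with probability $\beta_P/2$, and no other part. The capacity of the boundary is subadditive, so the left side of (4) is at least

$$
\sum_{P\text{ good}}\mathrm E\ln\Big(1-\frac{\beta_P}2+\frac{\beta_P}2e^{\theta\chi(P)-a_P}\Big)\ \ge\sum_{P\text{ good}}\beta_P\Big(a_P-\ln\frac2{\beta_P}-1\Big).
$$

Here $\ln(2/\beta_P)+1\le C\xi^2m\le a_P/2$ when $\xi_0$ is small enough. The sum is thus at least $c\,\xi ne^{-C\xi^2m}$, and Proposition 3 applies. ∎

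**Theorem 7.** *Consider a realization with maximum degree at most $\delta\ge1$, at most $S\ge2$ states per edge, and at most one coordinate per vertex.*

1. *If $\Gamma$ has treewidth at most $\omega$, then $\Delta\ge c\,((\omega+1)\delta\ln S)^{-2}$.*
2. *If $\Gamma$ is planar and has $n$ vertices, then $\Delta\ge\exp(-C(\delta\ln S)^2)$.*

*Proof:* For 1), root a tree decomposition. Find a lowest node whose subtree contains more than $m$ unprocessed coordinates. Delete its bag, and mark the subtree as processed. Repeating this step deletes at most $(\omega+1)n/m$ vertices and leaves components with at most $m$ coordinates. Treat the deleted vertices as singleton parts. Proposition 6 then applies with $\xi=m^{-1/2}$ and $m=\lceil C((\omega+1)\delta\ln S)^2\rceil$.

For 2), deleting $O(n/\sqrt m)$ vertices from a planar graph leaves components of at most $m$ vertices [24]. Take $\xi=\xi_0$ and $m=\lceil C(\delta\ln S)^2\rceil$. ∎

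In particular, making BP exact by using such a realization without cycles requires $\ln S\ge c/(\delta\sqrt\Delta)$.

## IV. Realizations in Two and More Dimensions

Throughout this section $k\ge2$, and

$$
\alpha=4/3\ \text{ if }k=2,\qquad \alpha=k\ \text{ if }k\ge3 .
$$

The losses considered here are smaller than the term $\tau$ in Theorem 5, so we use Propositions 3 and 4 directly.

### A. The Lower Bound

**Proposition 8.** *Every $k$-dimensional realization satisfies $\Delta\ge\exp(-C(1+\bar w)^\alpha)$.*

*Proof:* First let $k\ge3$, and tile $\mathbb Z^k$ by cubes of side $r$. For some shift of the tiling, the edges between cubes have total capacity at most $n\bar w/r$. Proposition 6 applies with $\xi=\xi_0$, $r=\lceil C(1+\bar w)\rceil$ and $m=r^k$.

For $k=2$ we use regions whose boundaries collect fluctuations at many scales, as in [17], [19], [20].

*The regions.* Let $L\ge1$ be an integer, $N=8^{2L}$ and $\gamma=1/(2\sqrt L)$. For each level $i=0,\dots,L-1$, divide $[0,N]$ into intervals of length $\ell=N8^{-i}$. On each interval place a symmetric tent function of height $\gamma\ell$, oriented up or down by an independent fair coin. Let $f$ be the sum of all the tents.

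We have $|f|\le8\gamma N/7<N$. The derivatives of the tents are orthogonal, so $\int f'^2=4\gamma^2LN=N$, and hence $\int|f'|\le N$. It follows that the region

$$
A_f=\{(z_1,z_2)\in\mathbb Z^2:\ 0\le z_1<N,\ -N\le z_2\le f(z_1)\}
$$

has at most $8N$ boundary edges in $\mathbb Z^2$.

Tile the plane by translates of $[0,N)\times[-N,N)$, with a shift to be chosen below. Place an independent copy of $A_f$ in each tile that meets $\Gamma$. Let $\pi$ be the distribution of the set $A$ of vertices covered.

*The cores.* Consider a tent on an interval of length $\ell$, and let $f_0$ be the sum of the tents of coarser levels. The *core* of this tent is the set of sites with $z_1$ in the middle half of the interval and $|z_2-f_0(z_1)|\le\gamma\ell/4$. Since $\gamma\ell\ge4$, the core has at least $\gamma\ell^2/8$ sites.

Over the middle half, the tent has height at least $\gamma\ell/2$, while all finer tents together contribute at most $\gamma\ell/7$. So the core lies inside $A_f$ if the tent points up and outside $A_f$ if it points down, whatever the remaining orientations are.

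*The gain from one tent.* Reveal the orientations one at a time, from coarse levels to fine. For a partial assignment $\mathbf o$, let $F(\mathbf o)$ be the logarithm of the average of $e^{\theta\chi(A)-w(\partial A)}$ over the remaining orientations. If $\mathbf o^+$ and $\mathbf o^-$ are the two extensions of $\mathbf o$, then

$$
F(\mathbf o)=\frac{F(\mathbf o^+)+F(\mathbf o^-)}2+\ln\cosh\frac{F(\mathbf o^+)-F(\mathbf o^-)}2 . \tag{7}
$$

Let $T$ be the core of the tent being revealed. The difference $F(\mathbf o^+)-F(\mathbf o^-)$ equals $\theta\chi(T)$ plus a quantity that does not depend on the signs in $T$. The function $\ln\cosh$ is even and convex, and $\chi(T)$ is symmetric. The last term of (7) therefore has mean at least

$$
\mathrm E\ln\cosh\frac{\theta\chi(T)}2\ \ge\ c\sqrt{n_T}\ \ge\ \frac{c\,n_T}{\sqrt{|T|}} .
$$

The first inequality uses the Paley–Zygmund bound $\Pr[|\chi(T)|\ge\sqrt{n_T}/2]\ge3/16$. The second uses $n_T\le|T|$.

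When all orientations are fixed, $F$ has mean $-w(\partial A)$. Iterating (7) shows that the left side of (4) is at least

$$
\mathrm E_\pi\Big[c\sum_{\text{tents}}\frac{n_T}{\sqrt{|T|}}-w(\partial A)\Big]. \tag{8}
$$

*The shift.* Average (8) over the $2N^2$ shifts of the tiling. For a given tent and given coarser orientations, the sum of $n_T$ over all tiles has mean $n|T|/(2N^2)$. Each of the $N/\ell$ tents of a level thus contributes at least $cn\sqrt\gamma\,\ell/N^2$. Each edge belongs to $\partial A$ with probability at most $4/N$. For some shift, (8) is consequently at least

$$
\frac nN\big(cL\sqrt\gamma-4\bar w\big)\ \ge\ \frac nN\big(c'L^{3/4}-4\bar w\big),
$$

where $c'>0$ is a constant. This is at least $n/N$ for $L=\lceil C(1+\bar w)^{4/3}\rceil$. Proposition 3 gives $\Delta\ge c/N^2=c\,8^{-4L}$. ∎

### B. Code Construction

To reduce the term $\tau$, we make a whole cube of sites act as one vertex. A *cell* is a cube of side $r\ge2$, and $N^k$ cells are arranged in a box, so that $n=(rN)^k$.

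Write $|\mathbb G|=q_1\cdots q_K$ as a product of primes and put $q=q_1$. Identify $\mathbb G$ as a set with $\prod_i\mathrm{GF}(q_i)$. A *word* is an element of one of the fields $\mathrm{GF}(q_i^r)$. An *array* consists of $r^{k-1}$ words over one field, one on each line of the cell parallel to a given axis.

Each cell has the following inputs and outputs.

- From its predecessor along each axis, it receives an array over $\mathrm{GF}(q^r)$. This array has capacity $W=r^k\ln q$.
- It receives $l_v$ message digits from $\mathrm{GF}(q)$, padded with zeros to fill a bounded number of arrays. If $v_1\in\{1,\dots,N\}$ is the first index of the cell $v$, then
$$
l_v=\lceil v_1\mu\rceil-\lceil(v_1-1)\mu\rceil,\qquad \mu=r^kR_0/\ln q .
$$
- To its successor along each axis, it sends an array over $\mathrm{GF}(q^r)$.
- It produces its $r^k$ reconstruction symbols as $K$ arrays, the $i$th over $\mathrm{GF}(q_i^r)$. Each word supplies one digit to each site on its line.

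Links to cells outside the box are omitted.

**Lemma 9.** *There is a random map from the inputs of a cell to its outputs whose values at any two distinct inputs are independent and uniform. It is computed by a feed-forward circuit within the cell that sends a bounded number of words over each lattice edge. The bound depends only on $k$ and $|\mathbb G|$, and only on $k$ if $|\mathbb G|$ is prime. If $\mathbb G=\mathbb Z_q^K$, the map is affine over $\mathrm{GF}(q)$.*

*Proof:* See Appendix B. ∎

Choose these maps independently for all cells. At the level of sites, this gives a realization with $\ln S\le Cr$. When $\mathbb G=\mathbb Z_q^K$, its codebook has the form $\mathbf u=\mathbf b\mathbf G\oplus\mathbf a$ used in [1], although $\mathbf G$ is not sparse.

At the level of cells, the construction is of the kind considered in Section III-B, with the messages as labels. Indeed, two distinct local configurations are both allowed with probability $\beta_v^2$ if their inputs differ, and with probability zero otherwise. The choice of $l_v$ ensures that $\lambda(\mathcal V)\ge nR_0$.

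### C. Analysis of the Construction

For a set $A$ of cells, $\partial A$ now denotes its edge boundary in the infinite lattice of cells. We need two probabilistic estimates.

**Lemma 10.** *Let $Y_v$, $v\in\mathcal V$, be independent, each a sum of $m$ independent copies of a centered variable $Y$ with $\mathrm Ee^{|Y|/B_1}\le2$. If $F$ is convex and $1$-Lipschitz in each argument, then*

$$
\mathrm EF\big((Y_v)\big)\le\mathrm EF\big(C_1\sqrt m\,(g_v)\big)+C_1|\mathcal V|e^{-m/C_1},
$$

*where $C_1$ depends only on $B_1$.*

*Proof:* See Appendix C. ∎

**Lemma 11.** *There is $c_1>0$, depending only on $k$, such that for all large $\kappa$ and $N=\lfloor\exp(c_1\kappa^{2\alpha/k})\rfloor$,*

$$
\mathrm E\max_{A\subseteq\{1,\dots,N\}^k}\Big[\sum_{v\in A}g_v-\kappa|\partial A|\Big]\le1 .
$$

*Proof:* See Appendix D. The case $k=2$ rests on a theorem quoted from [20]. ∎

**Proposition 12.** *Suppose that $\mathrm Ee^{|X-R_0|/B_1}\le2$. Put $\kappa=r^{k/2}\ln q/(8C_1)$, and choose $N$ as in Lemma 11. For all large $r$, the construction satisfies*

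$$
\Phi\le C\ln q\cdot\exp\big(-c\,(r^{k/2}\ln q)^{2\alpha/k}\big)+Ce^{-cr^k}. \tag{9}
$$

*The constants, and the threshold on $r$, depend only on $k$ and $B_1$.*

*Proof:* Here $\lambda(A)$ equals $\sum_{v\in A}l_v\ln q$, minus $W$ times the number of links directed from $A$ to other cells of the box. Exactly half of the edges of $\partial A$ leave $A$ in a positive direction, and at most $kN^{k-1}$ of these leave the box.

Along the first axis, $A$ consists of at most $|\partial A|/2$ runs. On each run, the sum of the $l_v-\mu$ is at most $1$. Since $\ln q\le W/2$, we obtain

$$
\lambda(A)\le n_AR_0-\frac W4|\partial A|+kWN^{k-1}. \tag{10}
$$

Let $Y_v$ be the sum of $R_0-X_j$ over the cell $v$. Splitting the boundary term in (10) into two halves gives

$$
n\Phi\le kWN^{k-1}+\ln\sum_Ae^{-W|\partial A|/8}+\mathrm E\max_A\Big[\sum_{v\in A}Y_v-\frac W8|\partial A|\Big].
$$

A finite set is determined by its boundary, so the second term is at most $2kN^ke^{-W/8}$. By Lemmas 10 and 11, the third is at most $C_1r^{k/2}+C_1N^ke^{-r^k/C_1}$. Dividing by $n=r^kN^k$ gives $\Phi\le C(\ln q)/N+Ce^{-cr^k}$, which is (9). ∎

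We can now state the main result.

**Theorem 13.** *Consider a symmetric source coding problem with bounded distortion measure and $R_0>0$, and let $k\ge2$.*

1. *For all large $S$,*
$$
\exp(-C\ln^\alpha S)\le\Delta_k(S)\le\exp(-c\ln^\alpha S).
$$
2. *For all small $\epsilon$, the infimum $\bar w_k(\epsilon)$ of the wire length per symbol over $k$-dimensional realizations with loss at most $\epsilon$ satisfies*
$$
c\ln^{1/\alpha}(1/\epsilon)\le\bar w_k(\epsilon)\le C\ln^{1/\alpha}(1/\epsilon).
$$

*The upper bounds are attained by feed-forward reconstruction circuits, which are affine when $\mathbb G=\mathbb Z_q^K$ with $q$ prime. In 2), the block length is polynomial in $1/\epsilon$.*

*Proof:* A realization counted in $\Delta_k(S)$ has $\bar w\le k\ln S$, so both lower bounds follow from Proposition 8.

By Propositions 4 and 12, for every large $r$ the construction contains a code with

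$$
\Delta\le\exp(-cr^\alpha),\qquad \ln S\le Cr,\qquad \bar w\le Cr,\qquad n\le\exp(Cr^\alpha).
$$

For 1), take $r$ to be a small multiple of $\ln S$. For 2), take $r$ to be a large multiple of $\ln^{1/\alpha}(1/\epsilon)$. ∎

### D. Application to Channel Coding

The test channel has capacity $R_0$. Every binary symmetric channel with crossover probability in $(0,1/2)$ is such a channel.

**Theorem 14.** *Under the assumptions of Theorem 13, consider codes for the test channel whose messages are uniform strings of $q$-ary digits. Require a rate of at least $R_0-\epsilon$ and an average digit error probability of at most $\epsilon$, with no restriction on the decoder. As $\epsilon\to0$, the least wire length per symbol of a $k$-dimensional realization of such a codebook is $\Theta(\ln^{1/\alpha}(1/\epsilon))$.*

*Proof:* *Converse part:* Let the message have $l$ digits. For small $\epsilon$, Fano's inequality gives $nh\le Cl\sqrt\epsilon$. Since $l\ln q\le nR_0+nh$, we get $l\le Cn$ and $h\le C\sqrt\epsilon$. By (3), $\eta\le C\sqrt\epsilon$, and the codebook has quantization loss at most $C\epsilon^{1/4}$. Now apply Proposition 8.

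*Direct part:* Use the construction with $R_0-\epsilon$ in place of $R_0$ in the definition of $\mu$. Then $\lambda(A)+\epsilon n_A$ satisfies (10). Insert the factor $e^{\epsilon n_{A(\mathbf c)}}$ into the sum in (6). The proofs of Propositions 4 and 12 bound the resulting mean logarithm by $n\Phi'$, where $\Phi'$ is the right side of (9).

By Jensen's inequality, this mean logarithm is at least $n\,\mathrm Eh+\epsilon\,\mathrm E\,n_{A(\mathbf c)}$, where $\mathbf c$ is drawn from the posterior distribution. A posterior sample is therefore wrong in an expected fraction of at most $\Phi'/\epsilon$ of the cells, and at most $2\Phi'/\epsilon$ of the digits. It suffices to take $r=\lceil C\ln^{1/\alpha}(1/\epsilon)\rceil$. ∎

By Example 2, the theorem also determines the order of the bit-meters spent by a feed-forward encoder in this layout model. In the plane, the exponent for near-capacity operation is thus $3/4$, compared with the exponent $1/2$ in the bound of [14] for a closely related model.

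## V. Extension to MSE Quantization

A *periodic codebook* is a set $\Lambda=\mathcal U+M\mathbb Z^n$, where $M>0$ and $\mathcal U$ is a finite subset of $(\mathbb R/M\mathbb Z)^n$. A realization of $\Lambda$ means a realization of $\mathcal U$. Let $\sigma^2$ be the MSE per dimension for a uniform source under optimal encoding. The normalized second moment and the *shaping loss* are

$$
G(\Lambda)=\frac{\sigma^2|\mathcal U|^{2/n}}{M^2},\qquad \Delta^{\rm mse}=\tfrac12\ln\big(2\pi e\,G(\Lambda)\big).
$$

The latter is the gap to the 1.53 dB limit, expressed in nats. Define $\Delta_k^{\rm mse}(S)$ as in Definition 3, with no restriction on $M$ or on the reconstruction values.

**Theorem 15.** *Theorem 7 and Proposition 8 hold for the shaping loss of periodic codebooks. For all large $S$,*

$$
\exp(-C\ln^{4/3}S)\le\Delta^{\rm mse}_2(S)\le\exp(-c\ln^{4/3}S),
$$

*and for $k\ge3$,*

$$
\exp(-C\ln^kS)\le\Delta_k^{\rm mse}(S)\le\exp\big(-c(\ln S/\ln\ln S)^k\big).
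$$

*The constants depend only on $k$, and the upper bounds are attained by lattices.*

*Proof:* *Converse part:* Scale the codebook so that $\sigma^2=1$. Replace the period by a multiple, which leaves the states unchanged, so that $M\ge2$. Let $z\in[-M/2,M/2)$ represent $y-u$, and put

$$
\imath(u;y)=\ln\frac M{I_M}-\frac{z^2}2,\qquad I_M=\int_{-M/2}^{M/2}e^{-z^2/2}dz\le\sqrt{2\pi}.
$$

Then $\mathrm E_ye^{\imath(u;y)}=1$. Under the test channel $z$ is a truncated standard Gaussian, whatever $u$ is. Uniformly in $M\ge2$, we therefore have $\theta\ge c$ and $\mathrm Ee^{|X-X'|/C}\le2$. For the optimal codeword,

$$
\ln|\mathcal U|-\mathrm E\sum_j\imath(u_j;y_j)=\frac n2\ln G(\Lambda)+n\ln I_M+\frac n2\le n\Delta^{\rm mse}.
$$

These are the only properties of the source used in Proposition 3. Hence (4) holds with $\Delta^{\rm mse}$, and so do its consequences Proposition 6, Theorem 7 and Proposition 8.

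*Direct part:* Choose a prime $q\in[r^k,2r^k]$, and consider $q$-ary MSE quantization with $t=1/(2q)$. Poisson summation and a Gaussian tail bound give, uniformly in $y$,

$$
Q(y)=\sqrt{2\pi q}\,\big(1+O(e^{-cq})\big).
$$

Under the test channel, the error $z$ has density $e^{-z^2/(2q)}/Q(y)$. Thus $B\le Cq$, and the hypothesis of Proposition 12 holds with an absolute constant $B_1$.

Since $R_0+tD_0=\ln q-\mathrm E\ln Q(y)$ and $1+\ln x\le x$,

$$
\Delta^{\rm mse}=R-\ln q+\tfrac12\ln(2\pi eD)\le R-\ln q+\tfrac12\ln(2\pi q)+tD\le\Delta+Ce^{-cq}.
$$

By Proposition 4, the construction contains a code with $\Delta\le Cq\sqrt\Phi$, where $\Phi$ satisfies (9). By Lemma 9, each edge has capacity at most $Cr\ln q$.

Given $S$, we can therefore choose $r$ of order $\ln S/\ln\ln S$, with $r\ln q$ of order $\ln S$. For $k=2$, the right side of (9) is at most $\exp(-c\ln^{4/3}S)$. For $k\ge3$ it is at most $e^{-cr^k}$. The factor $q$ and the term $e^{-cq}$ are absorbed in both cases.

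Finally, $\mathcal U$ is an affine subspace of $\mathrm{GF}(q)^n$, so $\Lambda$ is a translate of a lattice. Translation changes neither $G(\Lambda)$ nor the states. ∎

## VI. Conclusion and Future Work

For symmetric problems with bounded distortion and positive rate, we have related the loss of the best code on a graph to the ability of that graph to route random supplies and demands. This determines the order of the logarithm of the loss on grids of every dimension $k\ge2$. It also determines the order of the least wire length over all factor graphs laid out in those dimensions with at most one symbol per site.

The results concern codebooks and their reconstruction circuits. We do not know whether the optimal wire length is compatible with a fast quantizer, such as the BP decimation algorithm of [1]. Several bounds also remain unmatched. Theorem 5 determines the loss on a general graph only up to powers, constant factors in $\ln S$ and the term $\tau$. For planar graphs of bounded degree other than the grid, the best exponent lies between $4/3$ and $2$. For MSE quantization with $k\ge3$, the two bounds differ by a power of $\ln\ln S$ in the exponent.

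## Appendix: Proofs

### A. Proof of Lemma 1

Reveal the $x_j$ in order, and let $F_j$ be the martingale differences of $F$. Then

$$
|F_j|\le b(x_j)+\mathrm Eb(x_j)\le b(x_j)+B_1 .
$$

Use $e^x\le1+x+x^2e^{|x|}/2$. For $|\zeta|\le1/(2B_1)$, the conditional mean of $e^{\zeta F_j}$ is at most $1+C\zeta^2B_1^2$. The variational formula for relative entropy gives

$$
\zeta(\mathrm E_PF-\mathrm EF)\le n\eta+\ln\mathrm Ee^{\zeta(F-\mathrm EF)}\le n\eta+Cn\zeta^2B_1^2 .
$$

The case $\eta=0$ is trivial. Otherwise take $\zeta=\pm\min(\sqrt\eta,1/2)/B_1$. ∎

### B. Proof of Lemma 9

The map follows the pattern of [25]: encode the input, apply random local maps, and apply the transposed encoder.

Each output array is generated with independent randomness, so consider one of them, over a field $\mathbb F$. Input words over another field are first rewritten injectively as a bounded number of words over $\mathbb F$. Let $z^{(1)},\dots,z^{(m)}$ be the resulting input arrays.

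*The map.* Regard an array as the coefficients of a polynomial in $k-1$ variables, of degree less than $r$ in each. Since $|\mathbb F|\ge2^r\ge2r$, we can choose $T\subseteq\mathbb F$ with $|T|=2r$. Let $\mathbf V$ be the matrix that evaluates these polynomials on $T^{k-1}$. The output is

$$
\mathbf a+\sum_{i=1}^m\mathbf V^{\mathsf T}\mathbf D_i\mathbf Vz^{(i)},
$$

where the array $\mathbf a$ and the diagonal matrices $\mathbf D_i$ are independent and uniform.

Let $z$ and $z'$ be nonzero polynomials of the above kind. Their product is nonzero and has degree less than $2r$ in each variable, so it does not vanish on all of $T^{k-1}$. Hence

$$
z'^{\mathsf T}\mathbf V^{\mathsf T}\mathbf D_i\mathbf Vz=\sum_{x\in T^{k-1}}\mathbf D_i(x,x)\,z(x)z'(x)
$$

is uniform on $\mathbb F$. As this holds for every $z'\ne0$, the array $\mathbf V^{\mathsf T}\mathbf D_i\mathbf Vz$ is uniform. The outputs at two distinct inputs thus have a uniform difference, and the offset $\mathbf a$ makes the pair uniform.

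*The layout.* A word is made available along its whole line, at a cost of one word per edge. Consider a plane of the cell in which $r$ parallel lines hold words $z_1,\dots,z_r$. Each of the $r$ perpendicular lines crosses all of them. It can accumulate any linear combination of the $z_i$ and send the result back along itself, using two words per edge.

Carried out in all parallel planes, this operation applies an arbitrary $r\times r$ matrix along one index of the array and turns the array to another axis. A second turn, with the identity matrix, restores the direction. Entrywise operations on parallel arrays need no further communication.

The matrix $\mathbf V$ is a tensor power of a $2r\times r$ Vandermonde matrix. It therefore consists of $2^{k-1}$ blocks, each a tensor product of $k-1$ matrices of size $r\times r$. The whole map takes a bounded number of turns. To pass an array to the next cell, turn it to the required axis and extend its lines.

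If all the primes $q_i$ are equal, no rewriting is needed and every step is affine. If $|\mathbb G|$ is prime, there are at most $k+2$ input arrays and $k+1$ output arrays. ∎

### C. Proof of Lemma 10

By Jensen's inequality, replacing $Y_v$ by $Y_v-Y_v'$, with $Y_v'$ an independent copy, can only increase $\mathrm EF$. Bernstein's inequality gives

$$
\Pr[|Y_v-Y'_v|>x]\le2\exp\big(-c\min(x^2/m,x)\big),
$$

with constants depending only on $B_1$. Setting these variables to zero when their modulus exceeds $m$ thus changes $\mathrm EF$ by at most $C|\mathcal V|e^{-cm}$.

The truncated variables are symmetric, and their moduli are stochastically dominated by $C\sqrt m(1+|g|)$, where $g$ is standard Gaussian. For convex $\phi$, the function $\phi(x)+\phi(-x)$ is nondecreasing on $x\ge0$. We may therefore replace them, one at a time, by $C\sqrt m(\operatorname{sgn}g_v+g_v)$.

Finally, $\operatorname{sgn}g=\mathrm E[\sqrt{\pi/2}\,g\mid\operatorname{sgn}g]$, so every convex $\phi$ satisfies

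$$
\mathrm E\phi(\operatorname{sgn}g+g)\le\tfrac12\mathrm E\phi(2\operatorname{sgn}g)+\tfrac12\mathrm E\phi(2g)\le\mathrm E\phi(3g).
$$

Applying this to each argument proves the lemma. ∎

### D. Proof of Lemma 11

Write $g(A)=\sum_{v\in A}g_v$. We claim that

$$
\Pr\big[g(A)>\kappa|\partial A|\text{ for some }A\subseteq\{1,\dots,N\}^k\big]\le CN^ke^{-c\kappa^2}. \tag{11}
$$

The maximum in the lemma vanishes outside this event and is always at most $\sum_v|g_v|$. By the Cauchy–Schwarz inequality, its mean is then at most $N^k(CN^ke^{-c\kappa^2})^{1/2}$. This is at most $1$ when $c_1$ is small and $\kappa$ is large.

Let $k\ge3$. Since $\mathbb Z^k$ is transient, it carries a unit flow of finite energy from the origin to infinity [26]. Translate this flow to each $v$ in the box, multiply it by $g_v$, and add. The net flow out of $A$ is then $g(A)$. The flow on each edge is a centered Gaussian variable whose variance is at most the energy. The event in (11) forces a flow larger than $\kappa$ on one of the at most $2kN^k$ edges that meet the box. A union bound proves (11).

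For $k=2$ we use the following result of Ding and Wirth [20], which builds on [18], [19]. There is an absolute constant $C_2$ such that, for $N\ge3$,

$$
\mathrm E\max_A\frac{g(A)}{|\partial A|}\le C_2(\ln N)^{3/4},
$$

where the maximum is over the connected subsets of $\mathbb Z^2\cap[-N,N]^2$ that contain the origin.

Choose $c_1$ so that this bound is at most $\kappa/2$. The isoperimetric inequality $|\partial A|^2\ge16|A|$ shows that each ratio has variance at most $1/16$. By Gaussian concentration, the maximum exceeds $\kappa$ with probability at most $e^{-2\kappa^2}$. If a set satisfies $g(A)>\kappa|\partial A|$, then so does one of its connected components. A union bound over the $N^2$ choices of a site in that component proves (11). ∎
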